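# The Price of Fairness of User Association in the Presence of Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract**—User association policies for wireless networks under jamming are judged by their average cost, their average delay, and Jain's fairness index (JFI) of the delays. In the simulations of Chine et al., the Whittle index policy leads in all three metrics. We determine how far these metrics can be improved together. We use their model in steady state, with $K$ base stations (BSs), first-come first-served service, at least two mini-slots per slot, and their stability condition that every BS can carry all the traffic. Let each channel be free of jamming with probability at least $1/B$. For equal holding costs, fixed $K\ge2$, and $J\le 1/2-\gamma$ with $\gamma>0$ fixed, we prove that requiring a JFI of $J$ multiplies the minimum average delay by $\Theta((1+J^2B)^{1/5})$ in the worst case. For arbitrary holding costs and fixed $K\ge 2$ and $J<1/2$, the worst-case factor for the average cost lies between the orders $\sqrt{B/\ln B}$ and $\sqrt B$. The lower bounds hold for all non-anticipating policies, on networks with at least $B$ mini-slots per slot. The upper bounds are attained by policies that ignore the queue lengths. As a consequence, there are networks on which no policy, the Whittle index policy included, comes within a factor of order $B^{1/7}$ of both the delay of the load based policy and the JFI of the SNR based policy.

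## I. Introduction

In a dense wireless network, an arriving user can join any of several base stations (BSs). The rule that makes this choice determines how long users stay in the network and how evenly the waiting is shared. Jamming makes the choice harder, since a BS with a high average rate may deliver almost all of it in a few unjammed slots.

Chine, Jagtiani, Nalavade and Kasbekar [1] modeled user association under jamming as a restless bandit and proposed a policy based on the Whittle index [2]. In simulations with jamming probabilities of at most $0.25$, it beat five earlier policies in average cost, in average delay, and in Jain's fairness index (JFI) [3] of the user delays. This raises the question of whether the Whittle index policy, or any improvement of it, can be both efficient and fair on every network of the model.

Herein, we show that no policy can, and we quantify the conflict. We work in steady state with first-come first-served service, at least two mini-slots per slot, and the stability condition of [1]. Each channel is unjammed with probability at least $1/B$. The *price of fairness* is the factor by which the optimal cost grows when the JFI must be at least $J$. A JFI of $1/2$ can always be reached and no larger value can be guaranteed, so the natural range is $J\le1/2$. For a fixed number $K\ge2$ of BSs, we prove the following.

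- With equal holding costs, the cost is proportional to the average delay. The worst-case price of fairness is then $\Theta((1+J^2B)^{1/5})$, uniformly over $J$ bounded away from $1/2$ (Theorems 1 and 2).
- With arbitrary holding costs and fixed $J<1/2$, it is $\Omega(\sqrt{B/\ln B})$ and $O(\sqrt B)$ (Theorems 3 and 4).

The lower bounds concern heavy jamming and slots with at least $B$ mini-slots, so they do not contradict the simulations in [1]. The main technical contribution is the proof that the exponents $1/5$ and $1/2$ cannot be increased. It compares an arbitrary dynamic policy with a static random split of the traffic.

Section II reviews related work, and Section III describes the model. Section IV analyzes static policies, and Section V proves the structural properties that we need. Sections VI and VII treat the average delay and the average cost. Section VIII applies the results to the policies compared in [1], and Section IX concludes.

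## II. Related Work

The term price of fairness is from [6], where it is bounded for proportional and max-min fair allocations. In [7], the optimal tradeoff between the sum rate and the JFI of the user rates is characterized. In [8] and [9], the unfairness of optimal flows in routing games is studied. However, these works allocate rates or flows statically. In contrast, we constrain the JFI of the realized delays and allow state-dependent decisions.

In [10] and [11], it is shown that equalizing the mean delays of $K$ exponential servers costs at most a factor $K$ over the best static split. Thus, in that setting, the price of fairness is bounded for fixed $K$. We show that under jamming it is unbounded for $K=2$. We borrow from these works the use of equal-delay splits as fair policies. Lemma 1 is a form of the classical geometric law for skip-free random walks [12]. Comparison with a pooled queue and quadratic drift bounds are also standard; see, e.g., [13].

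The works closest to ours are [1] and its predecessors without jamming, [4] and [5]. They address indexability, and [1] and [5] evaluate the JFI by simulation. To our knowledge, no bound on the tradeoff between the JFI and the cost was known for these models.

## III. System Model and Problem Formulation

We use the model of [1]. There are $K\ge2$ BSs, and each slot has $M\ge2$ mini-slots. (For $M=1$, departures are Bernoulli with or without jamming.) A user arrives in slot $n$ with probability $p\in(0,1)$, and $\varsigma(n)$ is the indicator of this event.

The channel of BS $i$ is jammed with probability $q_i\in(0,1)$, and we put $\beta_i=1-q_i$. The number $S_i(n)$ of potential departures is $\mathrm{Bin}(M,r_i)$ in a jammed slot and $\mathrm{Bin}(M,r_i')$ otherwise, where $0\le r_i<r_i'\le1$. Arrivals, channels and slots are independent. We write $\tilde S_i(n)$ for the variable that equals $S_i(n)$ in jammed slots and $0$ otherwise. The number of users at BS $i$ evolves as
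$$X_i(n+1)=(X_i(n)-S_i(n))^++\varsigma(n)u_i(n),$$
where $u_i(n)\in\{0,1\}$ and $\sum_iu_i(n)=1$. Each BS serves its users in order of arrival and charges $C_i>0$ per user per slot. Throughout, we assume that for all $i$,
$$p<\mu_i:=M(q_ir_i+\beta_ir_i'),\qquad \beta_i\ge 1/B. \tag{1}$$
The first inequality is the stability condition of [1, Theorem 1]. Let $P_i=1+p/\beta_i$ and $P=1+pB$, so that $P_i\le P$.

A policy may be randomized and may use the whole history, but it cannot anticipate later slots. Policies are considered in steady state, i.e., the joint process of arrivals, services, decisions and queues is stationary. By (1), each queue is dominated by the stable queue that receives all the traffic. Hence all moments are finite, and every stationary Markov policy has a steady state.

The delay $T$ of a typical user is the number of slots for which it is charged. Let $x_i=\mathbb E X_i$. The average cost, average delay and JFI of a policy $\pi$ are
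$$\eta(\pi)=\sum_iC_ix_i,\qquad \mathcal D(\pi)=\mathbb E T,\qquad \mathcal J(\pi)=\frac{(\mathbb ET)^2}{\mathbb ET^2}.$$
The price of fairness of a network at level $J$ is
$$\frac{\inf\{\eta(\pi):\mathcal J(\pi)\ge J\}}{\inf_\pi\eta(\pi)}.$$
In [1], the delay is counted in mini-slots. That delay lies between $MT$ and $2MT$, so the change of unit affects ratios of average delays by a factor of at most $2$, and the JFI by a factor of at most $4$.

Let $a_i$ be the throughput of BS $i$. Let $s_i=\Pr(S_i\ge1)$ and $g_i(x)=\mathbb E\min(x,S_i)$ for real $x\ge0$. We have $\sum_ia_i=p$, and $\sum_ix_i=p\mathcal D$ by Little's law. Since $a_i=\mathbb E\min(X_i,S_i)$ and $g_i$ is concave,
$$a_i\le g_i(x_i)\le s_ix_i,\qquad a_i\le q_iMr_i+\beta_ix_i. \tag{2}$$

## IV. Delay Analysis of Static Policies

A *static* policy with loads $\theta_i$, where $\sum_i\theta_i=p$, sends each user to BS $i$ with probability $\theta_i/p$, independently of everything else.

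Let $S$ be a bounded non-negative integer random variable with $\Pr(S=0)>0$. For $w\in(0,1]$, define
$$\psi(w)=\frac{1-\mathbb E(1-w)^S}{w}=\sum_{k\ge0}\Pr(S>k)(1-w)^k,$$
$$\Theta(w)=\frac{(1-w)\psi(w)}{1-w\psi(w)},\qquad \lambda(w)=\min(p,\Theta(w)).$$
We call $\lambda$ the *load function*. The function $\psi$ is non-increasing, $w\psi(w)$ is non-decreasing, and $\Theta\ge(1-w)\psi$. Also, $\Theta<1$ iff $\psi<1$. In that range, $\Theta\le\psi$ and
$$\frac{\Theta}{1-\Theta}=\frac{(1-w)\psi}{1-\psi},$$
so $\Theta$ is strictly decreasing there unless $S\equiv0$. Hence $\lambda$ is non-increasing.

**Lemma 1.** *Suppose $0<\Theta(w)<1$. A queue with i.i.d. potential departures distributed as $S$ and Bernoulli arrivals of rate $\Theta(w)$ is stable. In steady state, $Y(n)=(X(n)-S(n))^+$ satisfies $\Pr(Y\ge k)=(1-w)^k$, and the mean queue length is at most $1/w$. The delay is geometric with mean $1/(w\psi(w))$.*

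*Proof:* Let $\theta=\Theta(w)$. The queue is stable since $\theta<\psi(w)\le\mathbb ES$. By Lindley's recursion, $Y$ is distributed as the maximum of a random walk whose steps are a Bernoulli$(\theta)$ variable minus $S$. The walk rises by at most one per step. So $\Pr(Y\ge k)=z^k$, where $z\in(0,1)$ is the probability that it ever reaches $1$.

Conditioning on the first step gives $z=(\theta+(1-\theta)z)\mathbb Ez^S$, i.e., $\Theta(1-z)=\theta$. Thus $z=1-w$, and $\mathbb EX=\theta+z/w\le1/w$.

A user arriving in slot $n$ has $T>k$ iff $S(n+1)+\dots+S(n+k)\le Y(n)$. This event has probability $(\mathbb Ez^S)^k=(1-w\psi(w))^k$. ∎

A subscript $i$ on $\psi$, $\Theta$ or $\lambda$ refers to $S=S_i$. Since $\Theta_i(1)=0$ and $\Theta_i(0+)=\mu_i>p$, every load in $(0,p]$ corresponds to exactly one $w$. The mean delay $d_i(\theta)$ at load $\theta$ is continuous and strictly increasing, and
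$$\theta\le\lambda_i(w)\ \Longrightarrow\ \theta d_i(\theta)\le\frac1w\ \text{ and }\ d_i(\theta)\le\frac1{w\psi_i(w)}. \tag{3}$$
Let $\alpha_i(t)$ be the largest load in $(0,p]$ with mean delay at most $t$, or $0$ if there is none. It is continuous and non-decreasing, and $d_i(\alpha_i(t))=t$ whenever $0<\alpha_i(t)<p$.

A geometric delay with mean $d$ has second moment $2d^2-d$. Therefore a static policy satisfies
$$\mathcal J>\frac{(\sum_i\theta_id_i)^2}{2p\sum_i\theta_id_i^2}. \tag{4}$$
Bounding one factor $d_i$ in the denominator by the largest mean delay gives, for $\gamma\ge 0$:

**(F)** *If the BSs with the largest mean delay carry a load of at least $(1-\gamma)p$, then $\mathcal J>(1-\gamma)/2$.*

**Remark 1.** By (F), sending all users to one BS gives $\mathcal J>1/2$. No larger value can be guaranteed. Take identical BSs with $s_i=s>p$. Every user must wait for a slot with a potential departure, so $\mathbb ET^2\ge(2-s)/s^2$. A user who finds $x$ others has mean delay at most $(x+1)/s$, so $\mathcal D\le(1+p\mathcal D)/s$. Thus every policy has $\mathcal J\le s^2/((s-p)^2(2-s))$, which tends to $1/2$ as $s\to0$ and $p/s\to0$.

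## V. Structural Properties of Load Function

In the first two lemmas we consider a single BS and omit its index, except in $P_i$. Let $m_0=Mr$ and $m_1=Mr'$. Then $\psi=qh_0+\beta h_1$, where $h_0\le h_1$ are the functions $\psi$ of the two binomial laws. Since $(1-rw)^M\le1/(1+Mrw)$,
$$h_j(w)\ge\frac{m_j}{1+m_jw},\qquad j=0,1. \tag{5}$$

**Lemma 2.** *The following hold for loads $\theta\le p$.*

*(a) If $x>0$ and $\theta\le g(x)/2$, then $d(\theta)\le6x/g(x)$. In particular, $d(\theta)\le6/s$ if $\theta\le s/2$.*

*(b) We have $\lambda(w)\ge p(1-wP_i)$. If $0<\gamma<1$ and $\theta\le(1-\gamma)p$, then $d(\theta)\le2P_i/(\gamma p)$.*

*(c) If $\delta>0$ and $0<\theta\le\min(p,m_0)-\delta$, then $d(\theta)\le4/\delta$.*

*Proof:* (a) Since $g(x)=sx$ on $[0,1]$, we may assume $x\ge1$. Take $w=1/(4x)$. The first $\lceil x\rceil$ terms of the series for $\psi$ give $\psi(w)\ge\frac34g(x)$. So $\Theta(w)\ge\frac9{16}g(x)$, and (3) applies.

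(b) The right side of (5) increases with $m_j$. Multiply $m_0$ and $m_1$ by $p/\mu<1$. Both are then at most $p/\beta$, so $\psi(w)\ge p/(1+wp/\beta)$. This gives the first claim. For the second, use (3) with $w=\gamma/P_i$.

(c) Let $m=\min(p,m_0)$ and $w=\delta/(2m)<1/2$. Then $\psi(w)\ge m/(1+mw)\ge m/2$ and $\Theta(w)\ge m(1-2w)=m-\delta$. Apply (3). ∎

The next lemma measures how much more load a BS can take when its queue is allowed to grow. It relies on the two-rate structure of jamming.

**Lemma 3.** *Let $w_0\le1/4$, $0<w\le w_0/2$ and $\Theta(w)<p$. Put $\theta_0=\Theta(w_0)$, $\delta=\Theta(w)-\theta_0$ and $f=p-\Theta(w)$. Then*
$$\delta\ge\frac{w_0\theta_0}{32},\qquad \min(f,\delta)\le2^{14}\,w\delta\left(\frac p{w_0\theta_0}+B\delta\right). \tag{6}$$

*Proof:* Let a dot denote the derivative with respect to $1-w$. For a $\mathrm{Bin}(M,r)$ law, put $\omega=1-rw$. Then $h=r\sum_{j<M}\omega^j$, so
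$$h^2=r^2\sum_{j,k<M}\omega^{j+k},\qquad \dot h=r^2\sum_{j+k\le M-2}\omega^{j+k}.$$
The second sum consists of the $M(M-1)/2$ largest of the $M^2$ terms of the first. Hence $\dot h\ge h^2/4$. By Jensen's inequality,
$$\dot\psi\ge\tfrac14(qh_0^2+\beta h_1^2)\ge\tfrac18(\psi^2+\beta h_1^2).$$
At every point $v\in[w,w_0]$ we have $\theta_0\le\psi<1$, and so
$$\dot\Theta=\frac{\psi(1-\psi)+(1-v)\dot\psi}{(1-v\psi)^2}\ge\frac{\psi+\beta h_1^2}{16}.$$
Let $\kappa=1/m_1$. Integrating and using (5),
$$\delta\ge\frac{w_0}{32}\left[\theta_0+\frac{\beta}{(w+\kappa)(w_0+\kappa)}\right]. \tag{7}$$
This proves the first claim.

Now evaluate all functions at $w\le1/8$. We have $\psi\le8p/7$. From $m_0/(1+m_0w)\le h_0\le\psi<1$ we get $m_0\le8\psi/7$. Hence, by (5),
$$f\le\mu-(1-w)\psi\le w(\psi+qm_0^2+\beta m_1^2)\le3pw+\beta w/\kappa^2.$$
By the first claim, $3pw\le96\,w\delta p/(w_0\theta_0)$. There are three cases.

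*Case 1: $\kappa\ge w_0$.* By (7), $\delta\ge w_0\beta/(128\kappa^2)$, so $\beta w/\kappa^2\le128\,w\delta/w_0$.

*Case 2: $w<\kappa<w_0$.* By (7), $\delta\ge\beta/(128\kappa)$, so $\beta w/\kappa^2\le2^{14}Bw\delta^2$.

*Case 3: $\kappa\le w$.* By (7), $\delta\ge\beta/(128w)$, so $\delta\le128Bw\delta^2$.

Since $\theta_0\le p$, the second claim holds in each case. ∎

The last lemma shows that static loads can nearly reproduce the total throughput of any dynamic policy.

**Lemma 4.** *Fix a policy, sets $I'\subseteq I\subseteq\{1,\dots,K\}$ with $I\neq\emptyset$, and a positive integer $N\ge\sum_{i\in I}x_i$. Let $\tilde\lambda_i$ be the load function of $\tilde S_i$ for $i\in I'$, and of $S_i$ for $i\in I\setminus I'$. Then*
$$\sum_{i\in I}\tilde\lambda_i\!\left(\frac1{16N}\right)\ge p-69\varepsilon,\qquad\text{where }\ \varepsilon=\sum_{i\notin I}a_i+\sum_{i\in I'}\beta_ix_i.$$

*Proof:* Let $S=\sum_{I'}\tilde S_i+\sum_{I\setminus I'}S_i$, and let $\psi,\Theta,\lambda,g$ refer to $S$. Put $\ell=8N$ and $w=1/\ell$.

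*Step 1: $\lambda(w)\ge p-69\varepsilon$.* The total $Z=\sum_IX_i$ satisfies
$$Z(n+1)\ge(Z(n)-S(n))^++\varsigma(n)-R(n).$$
Here $R(n)$ counts an arrival that is sent outside $I$, together with all users at the BSs of $I'$ that are unjammed in slot $n$. We have $\mathbb ER=\varepsilon$. Taking expectations gives $p-\varepsilon\le g(N)$.

Let $\theta=\lambda(w)$ and $\Delta=g(N)-\theta$. Then $p-\theta\le\varepsilon+\Delta$. So it suffices to prove $\Delta\le68\varepsilon$ when $\theta<p$ and $\Delta>0$.

Let $X$ be the stationary queue with services $S(n)$ whose arrivals are an independent thinning of $\varsigma$ to rate $\theta$. Let $Y(n)=(X(n)-S(n))^+$. In slot $n$, the quantity $(X-Z)^+$ grows by at most $R(n)$. If $Y(n)=0$, its new value is at most $R(n)$. With $\sigma=\min\{n\ge0:Y(n)=0\}$, it follows for every integer $\tau\ge1$ that
$$\min(X(\tau),\ell)\le Z(\tau)+\sum_{n=0}^{\tau-1}R(n)+\ell\,\mathbf 1\{\sigma\ge\tau\}. \tag{8}$$
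By Lemma 1, the mean of the left side is at least $\sum_{k=1}^{\ell}(1-w)^k\ge\ell/2$.

Before time $\sigma$, the process $Y$ stays below the random walk from $Y(0)$ in which $S$ is replaced by $\min(S,N)$. That walk has drift $-\Delta$ and overshoots zero by at most $N$. By Wald's identity, $\mathbb E\sigma\le(\mathbb EY+N)/\Delta\le2\ell/\Delta$.

Take $\tau=\lceil16\ell/\Delta\rceil$, which is at most $17\ell/\Delta$ because $\Delta\le N$. Then (8) and Markov's inequality give
$$\frac\ell2\le\frac\ell8+\frac{17\ell\varepsilon}\Delta+\frac\ell8 .$$
Hence $\Delta\le68\varepsilon$.

*Step 2: splitting the pooled load.* Let $\varphi_i$ be the generating function of the $i$th summand of $S$, evaluated at $1-w$. Then $\prod_I\varphi_i=1-w\psi(w)$. The function $\psi$ of each summand is at least as large at $w/2$ as at $w$. So the function $\Theta$ of the $i$th summand, evaluated at $w/2$, is at least
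$$\frac{2-w}w\cdot\frac{1-\varphi_i}{1+\varphi_i}.$$
Now $(1-\varphi)/(1+\varphi)=\tanh(-\frac12\ln\varphi)$, and $\tanh$ is subadditive on $[0,\infty)$. Thus these values sum to at least
$$\frac{2-w}{w}\cdot\frac{1-\prod_I\varphi_i}{1+\prod_I\varphi_i}=\frac{(1-w/2)\psi(w)}{1-w\psi(w)/2}\ge\min(1,\Theta(w)).$$
Therefore $\sum_I\tilde\lambda_i(w/2)\ge\lambda(w)$, and Step 1 completes the proof. ∎

## VI. Price of Fairness for Average Delay

In this section all $C_i$ equal $1$, so that $\eta=p\mathcal D$. The *load based* policy of [1] sends each user to a shortest queue.

In the following network, BS 1 serves slightly less than the traffic while it is jammed. The excess must either wait for the rare unjammed slots of BS 1, which delays everyone, or go to BS 2, which delays a few users by much more.

**Theorem 1.** *Let $B\ge32$ and $B^{-1/2}\le J\le1$. There is a network with $K=2$ and equal holding costs that satisfies (1), on which every policy with $\mathcal J(\pi)\ge J$ has*
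$$\mathcal D(\pi)\ge\tfrac1{11}(J^2B)^{1/5}\,\mathcal D(\text{load based}).$$

*Proof:* Let $f=(J/B^2)^{1/5}$, so that $B^{-1/2}\le f\le1/4$. Take any integer $M\ge2B$, and
$$p=\tfrac12,\quad r_1'=r_2'=1,\quad \beta_1=\tfrac1B,\quad q_1Mr_1=\tfrac12-f,\quad \beta_2=f^2,\quad r_2=0.$$
Condition (1) holds, since $\mu_i\ge M\beta_i\ge2$.

*The load based policy.* We bound the one-slot drift of $X_1^2+X_2^2$.

- Since $((X_1-S_1)^+)^2\le(X_1-\tilde S_1)^2$ and $\mathbb E\tilde S_1^2\le1$, service at BS 1 contributes at most $-(1-2f)X_1+1$.
- Service at BS 2 contributes at most $-f^2X_2\min(X_2,M)$.
- The arrival contributes at most $\min(X_1,X_2)+\frac12\le(1-4f)X_1+4fX_2+\frac12$.

The mean drift is zero in steady state, so
$$2f(x_1+x_2)\le\tfrac32+\mathbb E\left[6fX_2-f^2X_2\min(X_2,M)\right].$$
As $M\ge6/f$, the term in brackets is at most $9$. Hence $\mathcal D=2(x_1+x_2)\le11/f$.

*An arbitrary policy.* If $x_1\ge fB/2$, then $\mathcal D\ge fB$. Otherwise, (2) gives $a_1\le\frac12-\frac f2$, so at least a fraction $f$ of the users join BS 2. Each of them must wait for an unjammed slot, which takes $f^{-2}$ slots on average. Thus $\mathbb ET^2\ge f^{-3}$, and $\mathcal J\ge J$ forces $\mathcal D\ge\sqrt J f^{-3/2}$.

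By the choice of $f$, both lower bounds on $\mathcal D$ equal $(J^2B)^{1/5}/f$. ∎

In the upper bounds, $\gamma\in(0,1/2)$ is fixed, and $\lesssim$ denotes an inequality up to a factor depending only on $K$ and $\gamma$.

**Theorem 2.** *Consider a network with equal holding costs that satisfies (1), and let $0<J\le\frac12-\gamma$. For every policy $\pi$, there is a static policy with JFI at least $J$ and average delay $\lesssim(1+J^2pB)^{1/5}\mathcal D(\pi)$.*

*Proof:* Suppose first that $p\mathcal D(\pi)\le1/2$. Some BS has $a_i>0$ and $x_i/a_i\le\mathcal D(\pi)$. By (2), $s_i\ge1/\mathcal D(\pi)\ge2p$. Sending all users there gives $\mathcal J>1/2$ and, by Lemma 2(a), a mean delay of at most $6\mathcal D(\pi)$.

Otherwise, let $Q=16\lceil p\mathcal D(\pi)\rceil\le32p\mathcal D(\pi)$ and $w_0=1/Q$. Apply Lemma 4 with $I=\{1,\dots,K\}$ and $I'=\emptyset$. It gives loads $\theta_i^0\le\lambda_i(w_0)$ that sum to $p$. By (3), each has mean queue length at most $Q$. Number the BSs so that $\theta_1^0\ge p/K$. Put
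$$\Gamma=A(1+J^2P)^{1/5},\qquad t=\Gamma Q/p,$$
where $A\ge2K$ is a constant chosen below.

If $\sum_i\alpha_i(t)\ge p$, choose $t'\le t$ with $\sum_i\alpha_i(t')=p$. Under the loads $\alpha_i(t')$, all BSs in use have the same mean delay, which is at most $t$. Then (F) completes the proof. So assume that $\sum_i\alpha_i(t)<p$.

*The policy.* By continuity, there is an $L>t$ for which the loads
$$\theta_i=\max\{\alpha_i(t),\ \min(\theta_i^0,\alpha_i(L))\}$$
sum to $p$. Let $H=\{i:\theta_i>\alpha_i(t)\}$. Every BS in use outside $H$ has mean delay $t$. A BS in $H$ has mean delay in $(t,L]$ and mean queue length at most $Q$. Hence the average delay lies in $[t,\,t+KQ/p]$, which is of the required order.

Let $V=\sum_H\theta_id_i^2$. By (4),
$$\mathcal J\ge\frac1{2(1+V/(pt^2))}.$$
Since $J+\gamma\le1/2$, it suffices to prove that $V/(pt^2)\le\gamma/J$.

*The load gained by BS 1.* The load $\lambda_1(w_0)\ge p/K$ has mean delay at most $KQ/p\le t$. So $\theta_1=\alpha_1(t)\ge\lambda_1(w_0)$, and $1\notin H$. Write $\theta_1=\Theta_1(w)$. Then
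$$w=\frac1{t\psi_1(w)}\le\frac K{pt}\le\frac{w_0}2 .$$
With $\delta=\theta_1-\lambda_1(w_0)$ and $f=p-\theta_1$, Lemma 3 gives
$$\delta\gtrsim p/Q,\qquad \min(f,\delta)\lesssim w\delta(Q+B\delta). \tag{9}$$

*The slow BSs.* Relative to $\theta^0$, BS 1 gains at least $\delta$, so the other BSs lose at least $\delta$ in total. A BS that loses load has $d_i(\theta_i^0)>L$, and hence $\theta_i^0\le Q/L$. Therefore $L\le KQ/\delta$.

A BS in $H$ has load at most $Q/t\le p/2$, so its mean delay is at most $4P/p$ by Lemma 2(b). Thus all mean delays in $H$ are at most
$$L'=\min(KQ/\delta,\ 4P/p).$$
The BSs in $H$ have total load at most $f$ and total mean queue length at most $KQ$. Consequently,
$$V\le\min(KQL',\,fL'^2)\le\min(f,\delta)\,\frac{KQ}\delta\,L'.$$
The first inequality in (9) gives $V\lesssim Q^2/\delta\lesssim Q^3/p$. The second, together with $B\le P/p$, gives
$$V\lesssim wQL'(Q+B\delta)\lesssim\frac{wQ^2P}p\lesssim\frac{Q^2P}{p^2t}.$$
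Combining the two bounds by their geometric mean,
$$\frac V{pt^2}\lesssim\min\left(\frac Q{\Gamma^2},\ \frac P{Q\Gamma^3}\right)\le\sqrt{\frac P{\Gamma^5}}\le\frac1{A^{5/2}J}.$$
The implied constant does not depend on $A$, so a large $A$ completes the proof. ∎

**Remark 2.** The lower bound on the price of fairness in Theorem 1 extends to every $K\ge2$, as does that in Theorem 3 below. Add BSs with $r=0$, $r'=1$, $\beta=1/B$ and $C=1$, and let the comparison policy ignore them. In the argument for an arbitrary policy, replace $x_1$ and $a_1$ by their sums over all BSs other than BS 2.

The price of fairness is always at least $1$. Hence, for fixed $K$ and $\gamma$, its supremum over networks with equal holding costs that satisfy (1) is $\Theta((1+J^2B)^{1/5})$ for all $B>1$ and $0<J\le\frac12-\gamma$.

## VII. Price of Fairness for Average Cost

With unequal holding costs, an efficient policy may keep almost the entire backlog at a cheap BS that serves few users. This leads to a larger exponent.

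**Theorem 3.** *Let $0<J\le1$, and let $B$ be sufficiently large in terms of $J$. There is a network with $K=2$ that satisfies (1), on which every policy with $\mathcal J(\pi)\ge J$ has*
$$\eta(\pi)\ge\frac J{96}\sqrt{\frac B{\ln B}}\ \inf_{\pi'}\eta(\pi').$$

*Proof:* Let $b=J/16$ and $f=\sqrt{(\ln B)/B}\le b$. Take an integer $M\ge4B\ln(4B)$, and
$$p=\tfrac12,\quad r_i'=1,\quad\beta_i=\tfrac1B,\quad Mr_1=\tfrac12-b-f,\quad Mr_2=b,\quad C_1=1,\quad C_2=f/b.$$

*An arbitrary policy.* By (2), $x_1+x_2\ge fB$. Suppose that $\eta<fB/2$. Then $x_1<x_2<bB/2$, and (2) gives $a_2\le3b/2$. By Little's law and Jensen's inequality for the users of BS 2, $p\,\mathbb ET^2\ge x_2^2/a_2$. Hence
$$\mathcal J\le\frac{(x_1+x_2)^2a_2}{px_2^2}\le8a_2\le12b<J.$$
So $\mathcal J\ge J$ implies $\eta\ge fB/2$.

*A threshold policy.* Let $n_0=\lceil(\ln B)/(2b)\rceil$. Send a user to BS 1 if $X_1<n_0$, and to BS 2 otherwise. Then $X_1\le n_0$.

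We first bound the unused service $U=(\tilde S_1-X_1)^+$. Let $z=2Mr_1\le1-2b$, so that $z^{n_0}\le1/B$. Let $\chi$ be the indicator of an admission at BS 1. We have $z^{(X_1-\tilde S_1)^+}=z^{X_1-\tilde S_1}-(z^{-U}-1)$ and $z^{-U}-1\ge U(1-z)/z$. Therefore
$$z^{X_1(n+1)}\le\mathbf 1\{\text{BS 1 unjammed}\}+z^{\chi+X_1-\tilde S_1}-(1-z)U,$$
where the right side refers to slot $n$. Moreover,
$$\mathbb Ez^{-\tilde S_1}\le e^{(1-z)/2}\le2,\qquad \mathbb Ez^\varsigma\le e^{-(1-z)/2}.$$
So the middle term has mean at most $\mathbb Ez^{X_1}+2z^{n_0}$. By stationarity, $\mathbb EU\le3/(2bB)$.

Let $-\tau$ be the last slot before slot $0$ in which BS 2 was unjammed, so that $\mathbb E\tau=B$. Over any interval, BS 1 admits at least $\sum(\tilde S_1-U)-n_0$ users. Lindley's recursion therefore gives
$$X_2(0)\le(X_2(-\tau)-M)^++1+n_0+\sum_{n=-\tau}^{-1}U(n)+\max_{0\le k<\tau}\sum_{n=-k}^{-1}\big(\varsigma-\tilde S_1-S_2\big)(n).$$
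We bound the three random terms.

- The variable $X_2(-\tau)$ has the stationary law. For $w=1/(4B)$, we have $\Theta_2(w)\ge4(1-w)(1-(1-w)^M)\ge p$. By Lemma 1 and domination by the queue that receives all the traffic, $\mathbb E(X_2-M)^+\le4B(1-w)^M\le1$.
- The process $U$ is independent of $\tau$, so its sum has mean at most $3/(2b)$.
- Given $\tau$, the last summands are i.i.d., with mean at most $f+1/B$ and variance at most $2$. By Doob's inequality, the maximum has mean at most $fB+1+3\sqrt B$.

Thus $x_2\le2fB$ for large $B$, and the cost is at most $n_0+2f^2B/b\le3(\ln B)/b$. Dividing $fB/2$ by this bound proves the theorem. ∎

**Theorem 4.** *Consider a network with arbitrary holding costs that satisfies (1). For every policy $\pi$, there is a static policy with JFI at least $\frac12-\gamma$ and average cost $\lesssim\sqrt{1+pB}\;\eta(\pi)$.*

*Proof:* Let $\eta$, $x_i$ and $a_i$ refer to $\pi$. Below, $A$ is a sufficiently large constant depending only on $K$ and $\gamma$.

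*Case 1: $\sum_ix_i\ge\sqrt P$.* Let BS 1 have the least holding cost, so that $C_1\le\eta/\sqrt P$. Put $N=\lceil\max(x_1,P)\rceil$, $w_0=1/(16N)$ and $w=w_0/A$. Give BS 1 the load $\lambda_1(w)$. By (3), this costs at most $C_1/w\lesssim\sqrt P\eta$. If $\lambda_1(w)=p$, we are done.

Otherwise, let $f=p-\lambda_1(w)$, $\delta=\lambda_1(w)-\lambda_1(w_0)$ and $\varepsilon=p-a_1$. Lemma 4 with $I=\{1\}$ and $I'=\emptyset$ gives $\delta\le69\varepsilon$. Lemma 2(b) gives $\lambda_1(w_0)\ge15p/16$ and $f\le\gamma p$. Also, $w_0B\delta\le1$. So (6) yields $\min(f,\delta)\le\delta/138$ for large $A$, and hence $f\le\varepsilon/2$.

Give each BS $i\ne1$ the load $fa_i/\varepsilon\le a_i/2$. By (2) and Lemma 2(a), its mean queue length is at most $3x_i$. By Lemma 2(b), its mean delay is at most $4P/p$. The mean delay of BS 1 is larger, since $1/(w\psi_1(w))\ge1/(2pw)\ge8P/p$. Now (F) applies.

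*Case 2: $\sum_ix_i<\sqrt P$.* Put $N=\lceil\sum_ix_i\rceil\le2\sqrt P$ and $w_0=1/(16N)$. Let $\xi=\gamma/(138K)$ and $I=\{i:x_i>\xi\}$. Then $C_i\lesssim\eta$ for $i\in I$.

Suppose some $i\notin I$ has $a_i\ge2\xi p$. Then $s_i\ge a_i/x_i\ge2p$. By Lemma 2(a), sending all users to this BS costs at most $6C_ipx_i/a_i\lesssim\eta$, and we are done. So we may assume that $69\sum_{i\notin I}a_i\le\gamma p$. In particular, $I\ne\emptyset$.

Define
$$\delta_1=\frac p{70\cdot2^{12}K^2\sqrt P},\qquad I'=\{i\in I:\beta_ix_i\le\delta_1\}.$$
For $i\in I\setminus I'$ we have $p/\beta_i\lesssim x_i\sqrt P$, and hence
$$C_iP_i\lesssim\sqrt P\,\eta. \tag{10}$$
By Lemma 4,
$$\sum_{i\in I}\tilde\lambda_i(w_0)\ge p-69\sum_{i\notin I}a_i-69K\delta_1\ge p/4. \tag{11}$$
So some $j\in I$ has $\lambda_j(w_0)\ge\tilde\lambda_j(w_0)\ge p/(4K)$. If $\lambda_j(w_0/2)=p$, we send all users to BS $j$, at a cost of at most $32NC_j\lesssim\sqrt P\eta$. Otherwise, (6) gives
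$$\lambda_j(w_0/2)\ge\tilde\lambda_j(w_0)+70K\delta_1 .$$

We now define a load $b_i$ for each BS and bound the mean delay at that load.

- Let $b_j=\lambda_j(w_0/2)$. By (3), the mean delay is $\lesssim\sqrt P/p$.
- For the other $i\in I'$, let $b_i=(\tilde\lambda_i(w_0)-\delta_1)^+$. Since $\tilde\lambda_i\le\min(p,Mr_i)$, Lemma 2(c) bounds the mean delay by $4/\delta_1$.
- For the other $i\in I\setminus I'$, let $b_i=\lambda_i(w_0)$. The mean delay is at most $4P_i/p$ if $b_i\le p/2$, and at most $2/(pw_0)$ otherwise.
- For $i\notin I$, note that $69a_i\le69\xi s_i\le s_i/2$. If $s_i\ge\delta_1$, let $b_i=69a_i$. By Lemma 2(a), the mean delay is at most $6/\delta_1$, and the mean queue length is $\lesssim x_i$. If $s_i<\delta_1$, let $b_i=0$, which differs from $69a_i$ by less than $\delta_1$.

By (11), $\sum_ib_i\ge p$. Any loads not exceeding the $b_i$ cost $\lesssim\sqrt P\eta$, because the mean queue lengths in $I$ are at most $32N$.

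Let $\Lambda$ be the largest of $\sqrt P$ and the $P_i$ with $i\in I\setminus I'$. Put $t=A\Lambda/p$. For large $A\ge2/\gamma$, we have $\alpha_i(t)\ge b_i$ for every $i$.

Suppose $\Lambda=P_k$ for some $k\in I\setminus I'$. Give BS $k$ the load $\alpha_k(t)$. This load is at least $(1-\gamma)p$ by Lemma 2(b), and it costs at most $C_kpt\lesssim\sqrt P\eta$ by (10). Spread any remaining traffic over the other BSs within the limits $b_i$. If some traffic remains, BS $k$ has mean delay exactly $t$, which is the largest. So (F) applies.

Finally, suppose $\Lambda=\sqrt P$. Use the loads $\alpha_i(t')$ for $i\in I$ and $\min(\alpha_i(t'),b_i)$ for $i\notin I$, with $t'\le t$ chosen so that they sum to $p$. The cost is $\lesssim(pt+1)\eta\lesssim\sqrt P\eta$. Unless one BS receives all the traffic, the BSs in use in $I$ have mean delay $t'$. The other BSs have mean delay at most $t'$ and total load at most $\gamma p$. Again (F) applies. ∎

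## VIII. Comparison With Policies From Prior Work

The *SNR based* policy of [1] sends every user to a BS with the largest $\mu_i$. It has the highest cost in the simulations of [1]. Nevertheless, no policy can match both its fairness and the delay of the load based policy on all networks.

**Corollary 1.** *For every $B\ge32$, there is a network with $K=2$ and equal holding costs that satisfies (1), on which every policy $\pi$, including the Whittle index policy, satisfies*
$$\mathcal J(\pi)\le2B^{-1/7}\mathcal J(\text{SNR based})\qquad\text{or}\qquad\mathcal D(\pi)\ge\tfrac1{11}B^{1/7}\mathcal D(\text{load based}).$$

*Proof:* Apply Theorem 1 with $J=B^{-1/7}$, choosing $M$ so that $\mu_1\ne\mu_2$. The SNR based policy then uses a single BS, so its JFI exceeds $1/2$ by (F). ∎

Conversely, suppose the jamming probabilities are bounded away from $1$ and $K$ is fixed. Then Theorem 4 shows that any fixed JFI below $1/2$ can be reached at a constant multiple of the optimal cost.

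## IX. Conclusions and Future Work

We showed that jamming puts the cost and the fairness of user association in conflict, whichever policy is used. Under the stability condition of [1] and for a fixed number of BSs, the worst-case price of a fixed JFI below $1/2$ is $\Theta(B^{1/5})$ for the average delay and $B^{1/2-o(1)}$ for the average cost. Static policies attain both exponents.

Three questions remain open. The bounds for the average cost differ by a factor of order $\sqrt{\ln B}$. The upper bounds do not cover the endpoint $J=1/2$. Their constants, which we have not optimized, grow with $K$, and we do not know whether the exponents change when $K$ grows with $B$.
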